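# A Sharp Uniqueness Threshold for Approximate Equilibria in Generalized Colonel Blotto and Scale-Invariant Lottery Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two players value $n$ battlefields differently, a Blotto game can have equilibria with different payoffs. Approximate equilibria of such games have been constructed under the assumption that all values lie in an interval $[\underline w,\bar w]$. We ask how wide this interval can be before the outcome stops being unique. We prove that if $\bar w/\underline w\le 3$, then for every budget ratio and every non-degenerate scale-invariant contest success function, all $\varepsilon$-equilibria have the same payoffs up to an error that vanishes as $\varepsilon\to0$ and $n\to\infty$. The constant 3 is optimal. For every larger ratio, there are Generalized Colonel Blotto games with linearly many Nash equilibrium payoffs, which fill an arc of a hyperbola in the limit. The proofs rest on a scalar equation that describes the outcomes of all approximate equilibria of large games. In the Colonel Blotto case this is the equation of Kovenock and Roberson, and we show that its maximum number of solutions is exactly $2n-1$.

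## 1. Introduction

In the *Colonel Blotto game*, two players secretly divide their budgets among $n$ battlefields, and each battlefield goes to the player who spent more on it. The game is a standard model of electoral campaigns, advertising and security. In these applications the rivals rarely agree on what a battlefield is worth. The *Generalized Colonel Blotto game* (GCB game) lets each player have her own values. The *Generalized Lottery Blotto game* (GLB game) also replaces the winner-takes-all rule by a contest success function (CSF).

Vu, Loiseau and Silva (2019) showed how to play these games when $n$ is large, all values lie in an interval $[\underline w,\bar w]$, and the CSF is close to winner-takes-all. Each solution $\gamma^*$ of a scalar equation gives a pair of *independently uniform* (IU) strategies, and each such pair is an approximate equilibrium. The equation can have several solutions, which the two players rank in opposite orders. Those authors leave the resulting selection problem open.

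In their analysis, the ratio $\kappa=\bar w/\underline w$ affects only the constants in the error bounds. We ask whether it also decides if there is anything to select: *for which $\kappa$ do all approximate equilibria of a large game have the same outcome?* The question concerns all strategies, and not only IU strategies. It also makes sense for CSFs that are far from winner-takes-all.

*Our first contribution is to show that $\kappa\le3$ suffices for every non-degenerate scale-invariant CSF and every budget ratio.* No continuity, concavity or symmetry of the CSF is needed. If $\kappa<3$, the payoffs of all $\varepsilon$-equilibria agree up to $\mathcal O((\varepsilon+1/n)^{1/2})$. If $\kappa=3$, they agree up to $\mathcal O((\varepsilon+1/n)^{1/6})$. To prove this, we attach a scalar equation to each such CSF and show that its approximate solutions correspond, in both directions, to the outcomes of approximate equilibria.

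*Our second contribution is to show that uniqueness can fail badly as soon as $\kappa>3$.* For each such $\kappa$, we construct GCB games with a number of Nash equilibrium payoffs proportional to $n$. As $n$ grows, the normalized payoffs fill the arc
$$(1-\Pi_A)(1-\Pi_B)=\frac1{3\kappa},\qquad \frac23\le\Pi_A\le1-\frac1\kappa. \tag{1.1}$$
The threshold is also exactly 3 for the symmetric power-form CSF with any exponent $R\ge1.26$. We compute the larger thresholds that hold for $R\le1$.

### 1.1. Related Work

The decomposition of a Blotto game into all-pay contests, with the budget multipliers as prices, is standard; see Roberson (2006). Kovenock and Roberson (2021) use it to characterize the equilibria of the winner-takes-all game when budgets bind only in expectation (the General Lotto game). They derive the scalar equation and give examples with payoff-inequivalent equilibria. Paarporn et al. (2021) analyze two battlefields with mirrored values and show that the equation has one or three solutions. Their family is our simplest example above the threshold.

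Perchet, Rigollet and Le Gouic (2022) bound the number of solutions by $3n+3$, which we improve to the optimal $2n-1$. They also determine when the marginals attached to a solution can be coupled into an exact equilibrium of the GCB game. Bichler and Ghosh (2026) sample such couplings exactly.

For concave ratio-form CSFs and player-specific values, Kim, Kim and Kim (2018) and Li and Zheng (2022) study pure equilibria and their uniqueness. In that setting our equation is the usual first-order condition, and we do not claim it as new. We know of no earlier uniqueness condition that holds for all scale-invariant CSFs, or that covers all approximate equilibria under hard budgets.

We use two classical tools, and reprove the versions we need. One is the duality-gap estimate for separable problems (Aubin and Ekeland, 1976). The other is the inequality behind the contraction theorem of Birkhoff (1957).

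### 1.2. Roadmap and Notation

Section 2 defines the games and Section 3 introduces the scalar equation. Section 4 describes the approximate equilibria and gives the uniqueness theorem. Section 5 treats games above the threshold. Section 6 concludes, and the proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$ and $\|\boldsymbol p\|=\frac1n\sum_i|p_i|$. For distributions $\mu,\nu$ on $\mathbb R_{\ge0}$, $\zeta(\mu,\nu)$ denotes the expectation of $\zeta$ under $\mu\otimes\nu$. Constants in $\mathcal O(\cdot)$ depend only on the CSF, on $\kappa$ and on the budget ratio.

## 2. Games Formulation

Players A and B have budgets $X_A,X_B>0$ and compete on $n\ge2$ battlefields. A pure strategy of player $P$ is a vector in $\mathbb R^n_{\ge0}$ with sum at most $X_P$. She values battlefield $i$ at $w_i^P$. Following Vu et al. (2019), we assume throughout that
$$0<\underline w\le w^P_i\le\bar w\quad\text{for all } i\in[n],\ P\in\{A,B\}, \tag{A0}$$
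and we set $\kappa=\bar w/\underline w$. Let $v_i^P=w_i^P/\sum_jw_j^P$ and $r_i=v_i^A/v_i^B$. Then
$$\frac1{\kappa n}\le v_i^P\le\frac\kappa n,\qquad \frac{\max_ir_i}{\min_ir_i}\le\kappa^2. \tag{2.1}$$

If A and B allocate $x$ and $y$ to a battlefield, A wins it with probability $\zeta(x,y)$, and B wins it otherwise.

**Definition 2.1.** A CSF is a function $\zeta:\mathbb R^2_{\ge0}\to[0,1]$ that is non-decreasing in $x$ and non-increasing in $y$. It is *scale-invariant* if $\zeta(cx,cy)=\zeta(x,y)$ for all $c>0$. It is *non-degenerate* if $\zeta(\cdot,1)$ is not constant on $(0,\infty)$. We call it *admissible* if it has both properties.

The GCB game uses the *Blotto function*, which equals $1$, $\alpha$ or $0$ according as $x>y$, $x=y$ or $x<y$. It is admissible for every tie-breaking parameter $\alpha\in[0,1]$. So is the power form $\zeta^R(x,y)=x^R/(x^R+y^R)$, with $R>0$ and $\zeta^R(0,0)=1/2$. The logit form is not admissible.

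The *outcome* of a pair of mixed strategies is the vector $\boldsymbol p$, where $p_i$ is the probability that A wins battlefield $i$. The normalized payoffs are
$$\Pi_A=\sum_iv_i^Ap_i,\qquad \Pi_B=\sum_iv_i^B(1-p_i).$$
The pair is an *$\varepsilon$-equilibrium* if neither player can raise her normalized payoff by more than $\varepsilon$. Thus $\varepsilon$ is the "level of error" of Vu et al. (2019). By (2.1), the payoffs of two outcomes differ by at most $\kappa\|\boldsymbol p-\boldsymbol p'\|$.

## 3. Preliminaries

Fix an admissible CSF. Consider first the zero-sum game on one battlefield in which A chooses a distribution $\mu$ with mean at most $x$, B chooses a distribution $\nu$ with mean at most $y$, and A receives $\zeta(\mu,\nu)$.

**Lemma 3.1.** *For $x,y>0$, this game has a value of the form $H(\ln(x/y))$. The function $H$ is continuously differentiable, and $h=H'$ satisfies $0<h\le1/2$ and*
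$$e^{-|d|}h(u)\le h(u+d)\le e^{|d|}h(u)\qquad\text{for all }u,d\in\mathbb R. \tag{3.1}$$

Thus $\ln h$ is 1-Lipschitz, however irregular $\zeta$ may be. This is why one threshold works for all admissible CSFs.

Now replace the constraints on the means by prices $a,b>0$ per unit of resource. Let $\mu,\nu$ have finite means $x,y$, and let $p=\zeta(\mu,\nu)$. The players' regrets are
$$e^A=\sup_{z\ge0}[\zeta(z,\nu)-az]-(p-ax),\qquad e^B=(p+by)-\inf_{z\ge0}[\zeta(\mu,z)+bz].$$
Both are non-negative. We call $g=e^A+e^B$ the *gap* of $(\mu,\nu)$.

**Lemma 3.2.** *Let $u=\ln(b/a)$.*

*(i) Every pair with gap $g$ satisfies*
$$|ax-h(u)|+|by-h(u)|+|p-H(u)|\le3g+4\sqrt g .$$

*(ii) There are pairs with arbitrarily small gap such that $\mu$ is supported in $[0,1/a]$ and $\nu$ in $[0,1/b]$.*

For the Blotto function and $a\le b$, let $\mu$ be uniform on $[0,1/b]$ and $\nu=(1-\frac ab)\delta_0+\frac ab\mu$. For $a>b$, exchange the roles. These are the usual *uniform-type distributions*, and their gap is zero for every $\alpha$. Lemma 3.2 therefore recovers the General Lotto value (see Hart, 2008):
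$$h(u)=\tfrac12e^{-|u|},\qquad H(u)=\tfrac12e^{u}\ \ (u\le0),\qquad H(u)=1-\tfrac12e^{-u}\ \ (u\ge0). \tag{3.2}$$

We return to $n$ battlefields. For $\gamma>0$, define
$$u_i(\gamma)=\ln\frac{r_i}{\gamma},\qquad p_i(\gamma)=H(u_i(\gamma)),\qquad S_P(\gamma)=\sum_iv_i^Ph(u_i(\gamma)).$$
The *equilibrium equation* of the game is
$$\Phi(\gamma):=\gamma\,\frac{S_B(\gamma)}{S_A(\gamma)}=\frac{X_B}{X_A}. \tag{3.3}$$
The *residual* of $\gamma$ is $\rho(\gamma)=|\ln\Phi(\gamma)-\ln(X_B/X_A)|$.

The ratio $S_A/S_B$ is a weighted average of the $r_i$. Hence the continuous function $\Phi$ tends to $0$ at $0$ and to $\infty$ at $\infty$, and (3.3) has a solution. Under (3.2), it is the equation of Kovenock and Roberson that indexes the IU strategies. Each $p_i(\gamma)$ is strictly decreasing in $\gamma$, so A prefers smaller solutions and B prefers larger ones.

## 4. Approximate Equilibria of the Generalized Lottery Blotto Game

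### 4.1. The Outcomes of All Approximate Equilibria

**Theorem 4.1.** *Fix an admissible CSF, $\kappa\ge1$ and the ratio $X_B/X_A$. There is a constant $C$ such that the following hold in every GLB game with these parameters.*

*(i) If $\boldsymbol p$ is the outcome of an $\varepsilon$-equilibrium, then some $\gamma>0$ satisfies*
$$\rho(\gamma)+\|\boldsymbol p-\boldsymbol p(\gamma)\|\le C\sqrt{\varepsilon+1/n}.$$

*(ii) If $\rho(\gamma)\le1$, there is a $C(\rho(\gamma)+1/n)$-equilibrium whose outcome $\boldsymbol p$ satisfies*
$$\|\boldsymbol p-\boldsymbol p(\gamma)\|\le C(\rho(\gamma)+1/n).$$

The strategies in (ii) follow the IU recipe. Each player draws independently from the distributions of Lemma 3.2(ii) and rescales the draws to her budget. In the GCB game with $\rho(\gamma)=0$, the proof applies to the IU strategies themselves. As a by-product, it improves the bound on their level of error from $\tilde{\mathcal O}(n^{-1/2})$ to $\mathcal O(1/n)$.

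Part (i) says that, in large games, this recipe accounts for every equilibrium outcome. It remains to study the function $\Phi$.

### 4.2. The Uniqueness Threshold

**Theorem 4.2.** *Consider a GLB game with an admissible CSF and arbitrary budgets.*

*(i) Any two distinct solutions $\gamma,\gamma'$ of (3.3) satisfy*
$$\sqrt{\gamma'/\gamma}+\sqrt{\gamma/\gamma'}\le\kappa-1. \tag{4.1}$$
*In particular, if $\kappa\le3$, there is exactly one solution $\gamma^*$.*

*(ii) If $\kappa\le3$, the outcome $\boldsymbol p$ of every $\varepsilon$-equilibrium satisfies*
$$\|\boldsymbol p-\boldsymbol p(\gamma^*)\|=\begin{cases}\mathcal O\big((\varepsilon+1/n)^{1/2}\big)&\text{if }\kappa<3,\\[2pt] \mathcal O\big((\varepsilon+1/n)^{1/6}\big)&\text{if }\kappa=3.\end{cases}$$

To see where the number 3 comes from, think of $\gamma$ as the price of A's resource relative to B's, and of $\Phi(\gamma)$ as B's spending relative to A's. Raising $\ln\gamma$ has a direct effect of $1$ on $\ln\Phi$. It also shifts the competition toward the battlefields that A values more, which can offset the direct effect. By (3.1) and (2.1), this indirect effect is at most $2\frac{\kappa-1}{\kappa+1}$, which is at most $1$ exactly when $\kappa\le3$.

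**Remark 4.3.** Scale invariance cannot simply be dropped. Let $\zeta(x,y)=\frac12(1+\min\{x,1\}-\min\{y,1\})$, let $n$ be even, and let $X_A=X_B=n/2$. Suppose A values every battlefield at $1$, while B values the first half at $\kappa>1$ and the second half at $1$. Placing one unit on each battlefield of the first half is a dominant strategy for B. Player A can optimally do the same on either half. These two exact equilibria give B the payoffs $1/2$ and $\kappa/(\kappa+1)$.

## 5. Games Above the Threshold

### 5.1. The Generalized Colonel Blotto Game

Define the *mirror game* as follows. The budgets are equal, $n$ is even, half of the battlefields have $(w_i^A,w_i^B)=(\kappa,1)$, and the others have $(1,\kappa)$. For $n=2$, these are the values studied by Paarporn et al. (2021). Under (3.2) and for $1/\kappa\le\gamma\le\kappa$, Equation (3.3) reads
$$(\gamma-1)\big(\gamma^2-(\kappa-1)\gamma+1\big)=0.$$
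For every $\kappa>3$ there are three solutions, and the outer two give equality in (4.1). The next theorem shows that three solutions are far from the worst case.

**Theorem 5.1.** *Consider GCB games with any tie-breaking parameter.*

*(i) If the ratios $r_i$ take $N$ distinct values, Equation (3.3) has at most $2N-1$ solutions. For every $n\ge2$, some game with $n$ battlefields (and $\kappa$ depending on $n$) has exactly $2n-1$ solutions.*

*(ii) Fix $\kappa>3$. There are $c>0$ and a sequence of games with equal budgets, values in $[1,\kappa]$ and $n\to\infty$, each of which has at least $cn$ exact Nash equilibria with distinct payoffs. Every point of the arc (1.1) is a limit of Nash equilibrium payoffs of these games.*

The construction is explicit. For example, with equal budgets and the three battlefields $(7,1)$, $(1,1)$, $(1,7)$, the solutions are $\frac14,\frac12,1,2,4$. The idea is to start from an infinite geometric sequence of battlefields, for which symmetry gives infinitely many solutions. Each tail of the sequence is then replaced by finitely many identical battlefields that contribute the same amount to the equation.

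### 5.2. Lottery Blotto Games with Power-form CSFs

For an admissible CSF, let $\kappa^*(\zeta)$ be the supremum of the ratios $\kappa$ for which (3.3) has a unique solution for all $n$, all budgets and all values satisfying (A0). We have shown that $\kappa^*(\zeta)\ge3$, with equality for the Blotto function.

**Theorem 5.2.** *For the power form $\zeta^R$:*

*(i) If $R\le1/2$, then $\kappa^*=\infty$.*

*(ii) If $1/2<R\le1$, then $\kappa^*$ is the unique root in $(1,\infty)$ of*
$$2R\,\frac{\kappa^R-1}{\kappa^R+1}\cdot\frac{\kappa-1}{\kappa+1}=1. \tag{5.1}$$
*In particular, $\kappa^*=3+2\sqrt2$ for $R=1$.*

*(iii) If $R\ge1.26$, then $\kappa^*=3$.*

In cases (ii) and (iii), the proof shows that the mirror game has at least three solutions whenever $\kappa>\kappa^*$. Its equation does not depend on $n$. By Theorem 4.1(ii), it therefore has $\mathcal O(1/n)$-equilibria whose payoffs stay apart as $n\to\infty$.

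## 6. Conclusion

If no value exceeds three times another, a large Lottery Blotto game with a non-degenerate scale-invariant CSF has essentially one equilibrium outcome. Independent draws rescaled to the budget attain it. In the GCB game, any larger ratio allows a continuum of limiting equilibrium payoffs.

We have not determined $\kappa^*(\zeta^R)$ for $1<R<1.26$, and we do not claim that the exponents in Theorem 4.2(ii) are optimal. The logit form also remains open.

## Appendix A. Proofs of Results in Section 3

### A.1. Proof of Lemma 3.1

Let $\underline V(x,y)=\sup_\mu\inf_\nu\zeta(\mu,\nu)$ and $\overline V(x,y)=\inf_\nu\sup_\mu\zeta(\mu,\nu)$, under the constraints on the means.

Mixing two choices of $\mu$ shows that $\underline V$ is concave in $x$. For fixed $\mu$, mixing two choices of $\nu$ shows that $\inf_\nu\zeta(\mu,\nu)$ is convex in $y$, so its supremum $\underline V$ is convex in $y$. The symmetric argument gives the same two properties for $\overline V$. By scale invariance, both functions depend only on $x/y$. They are therefore continuous on $(0,\infty)^2$.

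*Existence of the value.* Restrict both players to the grid $\{0,\frac1m,\frac2m,\dots,m\}$, with means at most $x+\frac1m$ and $y+\frac1m$. By the minimax theorem, this game has a saddle point $(\mu,\nu)$, with some value $v$.

Take any $\nu'$ with mean at most $y$. Round its draws up to the grid, and replace draws above $m$ by $0$. The result is feasible in the restricted game, and the replacement has probability at most $y/m$. By monotonicity, $\zeta(\mu,\nu')\ge v-y/m$. Together with the same argument for A, this gives
$$\overline V(x,y+\tfrac1m)-\tfrac xm\le v\le\underline V(x+\tfrac1m,y)+\tfrac ym.$$
Letting $m\to\infty$ yields $\overline V=\underline V=:V$.

*Regularity.* Put $f(z)=V(z,1)$ and $H(u)=f(e^u)$. The function $f$ is non-decreasing and concave, so its one-sided derivatives satisfy $f'_-\ge f'_+\ge0$. Convexity of $y\mapsto f(1/y)$ gives $f'_-\le f'_+$. Hence $f$ is differentiable and, being concave, continuously differentiable.

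The same two properties say that $e^{-u}h(u)=f'(e^u)$ is non-increasing and that $e^uh(u)$ is non-decreasing. This is (3.1). Integrating its left inequality over $d$ gives $2h(u)\le\int h\le1$.

*Positivity.* Using point masses and Markov's inequality, we get, for all $x,z>0$,
$$\zeta(z,1)(1-z/x)\le f(x)\le\zeta(z,1)+x/z.$$
So $H(-\infty)\le\zeta(z,1)\le H(\infty)$ for all $z>0$. By non-degeneracy, $H$ is not constant, and (3.1) then forces $h>0$ everywhere. ∎

Exchanging the players replaces $H(u)$ by $1-H(-u)$. We use this symmetry below.

### A.2. Proof of Lemma 3.2

*(i)* For $s\in\mathbb R$ and $y'>y$, the distribution $\nu$ is available to B in the game with means $(e^sy',y')$. Hence $H(s)\le\sup_z[\zeta(z,\nu)-az]+ae^sy'$. Letting $y'\downarrow y$ gives
$$\sup_z[\zeta(z,\nu)-az]\ge H(s)-ae^sy. \tag{A.1}$$

Write $h=h(u)$ and $U=p-ax+by$. Integrating (3.1) gives $H(u+d)\ge H(u)+h(1-e^{-d})$ for every real $d$. So (A.1) with $s=u+d$ yields
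$$U+e^A\ge H(u)+\sup_d\big[h(1-e^{-d})-by(e^d-1)\big]=H(u)+\big(\sqrt{by}-\sqrt h\big)^2.$$
By symmetry, $U-e^B\le H(u)-(\sqrt{ax}-\sqrt h)^2$. Therefore
$$\big(\sqrt{ax}-\sqrt h\big)^2+\big(\sqrt{by}-\sqrt h\big)^2\le g,\qquad |U-H(u)|\le g.$$
The first inequality gives $|ax-h|+|by-h|\le g+2\sqrt{2hg}\le g+2\sqrt g$. The second then gives $|p-H(u)|\le2g+2\sqrt g$. Adding the two bounds proves (i).

*(ii)* Take a saddle point of the finite zero-sum game with payoff $\zeta(x,y)-ax+by$, where $ax$ and $by$ range over $\{0,\frac1m,\dots,1\}$. Rounding a deviation $z\le1/a$ of A up to her grid costs her at most $1/m$. A deviation $z>1/a$ is worse than $z=0$. The same holds for B, so the gap is at most $2/m$. ∎

## Appendix B. Proof of Theorem 4.1

Given $\lambda_A,\lambda_B>0$, we give battlefield $i$ the prices
$$a_i=\lambda_A/v_i^A,\qquad b_i=\lambda_B/v_i^B.$$
With $\gamma=\lambda_A/\lambda_B$, we have $\ln(b_i/a_i)=u_i(\gamma)$. Put $u_0=\ln(X_A/X_B)$. By (3.1),
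$$\text{if }\ \max_i|u_i(\gamma)-u_0|\le1+2\ln\kappa,\quad\text{then }\ \frac{h(u_0)}{e\kappa^2}\le S_A(\gamma),S_B(\gamma)\le\frac12. \tag{B.1}$$

### B.1. Proof of Result (i)

Let $\eta=\varepsilon+1/n$. We may assume that $\eta$ is below a small constant, since otherwise any solution of (3.3) works for a large enough $C$. Let $\mu_i,\nu_i$ be the marginals of the $\varepsilon$-equilibrium, and let $x_i,y_i$ be their means.

*Step 1: Find prices.* Let $M(X)$ be the supremum of $\sum_iv_i^A\zeta(\mu_i',\nu_i)$ over finitely supported distributions $\mu'_1,\dots,\mu_n'$ whose means sum to at most $X$.

For fixed supports, this is a linear program with $n+1$ constraints besides non-negativity. A basic optimal solution has at most $n+1$ positive entries, so at most one $\mu_i'$ is not a point mass. Replacing that one by the allocation $0$ gives a pure strategy of cost at most $X$ and loses at most $\kappa/n$. Hence
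$$M(X_A)\le\Pi_A+\varepsilon+\kappa/n.$$

The function $M$ is concave and non-decreasing, so it has a supergradient $\lambda\ge0$ at $X_A$. For every $\boldsymbol z\in\mathbb R_{\ge0}^n$,
$$\sum_iv_i^A\zeta(z_i,\nu_i)\le M\Big(\sum_iz_i\Big)\le M(X_A)+\lambda\Big(\sum_iz_i-X_A\Big).$$
With $\lambda_A=\lambda+1/(nX_A)>0$, it follows that
$$\sum_iv_i^A\sup_z[\zeta(z,\nu_i)-a_iz]+\lambda_AX_A\le\Pi_A+(\kappa+1)\eta. \tag{B.2}$$
In terms of the regrets $e_i^A$ on the individual battlefields, this reads
$$\sum_iv_i^Ae_i^A+\lambda_A\Big(X_A-\sum_ix_i\Big)\le(\kappa+1)\eta. \tag{B.3}$$
All terms on the left are non-negative. In the same way we obtain $\lambda_B>0$ and the corresponding inequalities for B. Set $\gamma=\lambda_A/\lambda_B$ and $u_i=u_i(\gamma)$.

*Step 2: Identify the outcome.* By (2.1) and (B.3), the gaps of the pairs $(\mu_i,\nu_i)$ have average $\mathcal O(\eta)$. Lemma 3.2(i) and the Cauchy–Schwarz inequality give
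$$\frac1n\sum_i\Big(|a_ix_i-h(u_i)|+|b_iy_i-h(u_i)|+|p_i-H(u_i)|\Big)=\mathcal O(\sqrt\eta).$$
This bounds $\|\boldsymbol p-\boldsymbol p(\gamma)\|$. It also gives $\lambda_A\sum_ix_i=S_A(\gamma)+\mathcal O(\sqrt\eta)$, and likewise for B. Using (B.3) for the unspent budget, we get
$$\lambda_PX_P=S_P(\gamma)+\mathcal O(\sqrt\eta),\qquad P\in\{A,B\}. \tag{B.4}$$

*Step 3: Bound the residual.* Insert (A.1) with $s=u_0$ into (B.2). Since $e^{u_0}\sum_iy_i\le X_A$, we obtain $\Pi_A\ge H(u_0)-\mathcal O(\eta)$. By Step 2,
$$\max_iH(u_i)\ge H(u_0)-\mathcal O(\sqrt\eta).$$
As $H$ is strictly increasing and $\eta$ is small, $\max_iu_i\ge u_0-1$. By symmetry, $\min_iu_i\le u_0+1$.

The $u_i$ differ by at most $2\ln\kappa$, so (B.1) applies. Dividing the two equations in (B.4) now gives
$$\gamma\,\frac{X_A}{X_B}=\frac{S_A(\gamma)}{S_B(\gamma)}\big(1+\mathcal O(\sqrt\eta)\big).$$
Hence $\rho(\gamma)=\mathcal O(\sqrt\eta)$. ∎

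### B.2. Proof of Result (ii)

*Step 1: Define the strategies.* Let $\delta=\rho(\gamma)+1/n$. We have
$$u_i(\gamma)=\ln r_i-\ln\frac{S_A(\gamma)}{S_B(\gamma)}-\ln\Phi(\gamma).$$
Since $S_A/S_B$ is an average of the $r_j$ and $\rho(\gamma)\le1$, statement (B.1) applies.

Set $\lambda_A=S_A(\gamma)/X_A$ and $\lambda_B=\lambda_A/\gamma$. Then $\lambda_BX_B=S_B(\gamma)e^{\pm\rho(\gamma)}$. So $\lambda_AX_A$, $\lambda_BX_B$, $a_iX_A/n$ and $b_iX_B/n$ all lie between positive constants.

By Lemma 3.2(ii), choose pairs $(\mu_i,\nu_i)$ with gap at most $n^{-2}$, supported in $[0,1/a_i]$ and $[0,1/b_i]$. Let $x_i,y_i$ be their means, and let $p_i^0=\zeta(\mu_i,\nu_i)$. Lemma 3.2(i) gives
$$p_i^0=p_i(\gamma)+\mathcal O(1/n),\qquad\sum_ix_i=X_A(1+\mathcal O(\delta)),\qquad\sum_iy_i=X_B(1+\mathcal O(\delta)).$$

Player B draws $B_i\sim\nu_i$ independently and allocates $\hat B_i=X_BB_i/\sum_jB_j$. If all draws vanish, she allocates $0$ everywhere. Player A defines $\hat A_i$ in the same way. Put
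$$D_A=\max_i\frac1{a_i},\quad D_B=\max_i\frac1{b_i},\quad\theta_A=\frac{D_A+\sum_ix_i}{X_A},\quad\theta_B=\frac{D_B+\sum_iy_i}{X_B}.$$
Then $D_P=\mathcal O(X_P/n)$ and $\theta_P=1+\mathcal O(\delta)$.

*Step 2: Control the rescaling.* The positive variable $T_i=(D_B+\sum_{j\ne i}B_j)/X_B$ is independent of $B_i$ and has mean at most $\theta_B$. Moreover $\hat B_i\ge B_i/T_i$. Monotonicity and scale invariance give $\zeta(z,\hat B_i)\le\zeta(zT_i,B_i)$.

The gap bound implies $\zeta(z',\nu_i)\le p_i^0+a_i(z'-x_i)+n^{-2}$ for all $z'\ge0$. We substitute $z'=zT_i$ and take expectations. Together with the symmetric argument, this gives, for all $z\ge0$,
$$\begin{aligned}\mathbb E\,\zeta(z,\hat B_i)&\le p_i^0+a_i(\theta_Bz-x_i)+n^{-2},\\ \mathbb E\,\zeta(\hat A_i,z)&\ge p_i^0-b_i(\theta_Az-y_i)-n^{-2}.\end{aligned} \tag{B.5}$$

*Step 3: Compute the outcome.* Let $\hat x_i=\mathbb E\hat A_i$ and $\hat y_i=\mathbb E\hat B_i$. Jensen's inequality gives $\hat y_i\ge y_i\,\mathbb E[1/T_i]\ge y_i/\theta_B$. Hence
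$$\sum_i|\theta_B\hat y_i-y_i|\le\theta_BX_B-\sum_iy_i=D_B.$$
It follows that $\sum_i|\theta_A\hat y_i-y_i|=\mathcal O(\delta X_B)$. Symmetrically, $\sum_i|\theta_B\hat x_i-x_i|=\mathcal O(\delta X_A)$.

Average the two lines of (B.5) over $z=\hat A_i$ and $z=\hat B_i$ respectively. The outcome $\boldsymbol p$ then satisfies
$$|p_i-p_i^0|\le a_i|\theta_B\hat x_i-x_i|+b_i|\theta_A\hat y_i-y_i|+n^{-2}.$$
So $\|\boldsymbol p-\boldsymbol p^0\|=\mathcal O(\delta)$, and therefore $\|\boldsymbol p-\boldsymbol p(\gamma)\|=\mathcal O(\delta)$.

*Step 4: Bound the deviations.* By (B.5), any pure strategy of A earns at most
$$\sum_iv_i^Ap_i^0+\lambda_A\Big(\theta_BX_A-\sum_ix_i\Big)+n^{-2}=\Pi_A+\mathcal O(\delta).$$
The same argument applies to B. ∎

## Appendix C. Proof of Theorem 4.2

The following is a form of Birkhoff's inequality.

**Lemma C.1.** *Let $r,f$ be positive random variables on a finite probability space, with $\max r/\min r\le\kappa^2$ and $\max f/\min f\le t^2$, where $\kappa,t\ge1$. Then*
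$$\frac{\operatorname{Cov}(r,f)}{\mathbb Er\;\mathbb Ef}\le\frac{(\kappa^2-1)(t^2-1)}{(\kappa+t)^2}.$$
*Equivalently, $\mathbb E[rf]\le\big(\frac{\kappa t+1}{\kappa+t}\big)^2\,\mathbb Er\;\mathbb Ef$.*

*Proof.* Rescale so that $r\in[1,\kappa^2]$ and $f\in[1,t^2]$. Write $m=\mathbb Er$, $m'=\mathbb Ef$ and $c=\operatorname{Cov}(r,f)$. We may assume $c>0$.

The variables $(\kappa^2-r)(f-1)$ and $(r-1)(t^2-f)$ are non-negative. Taking expectations gives $c\le(\kappa^2-m)(m'-1)$ and $c\le(m-1)(t^2-m')$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}(\kappa+t)^2c&\le\Big(t\sqrt{(\kappa^2-m)(m'-1)}+\kappa\sqrt{(m-1)(t^2-m')}\Big)^2\\&\le\big[(\kappa^2-m)+\kappa^2(m-1)\big]\big[t^2(m'-1)+(t^2-m')\big]\\&=(\kappa^2-1)(t^2-1)\,mm'.\qquad∎\end{aligned}$$

*Proof of Result (i).* Let $\gamma'=t\gamma$ with $t>1$. Give $i\in[n]$ the probability
$$\pi_i=v_i^Bh(u_i(\gamma))/S_B(\gamma), \tag{C.1}$$
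and put $f_i=h(u_i(\gamma'))/h(u_i(\gamma))$. By (3.1), $f_i\in[1/t,t]$. We have
$$\frac{S_A(\gamma)}{S_B(\gamma)}=\mathbb Er,\qquad\frac{S_A(\gamma')}{S_B(\gamma')}=\frac{\mathbb E[rf]}{\mathbb Ef}.$$
So (2.1) and Lemma C.1 give
$$\frac{\Phi(\gamma')}{\Phi(\gamma)}\ge t\Big(\frac{\kappa+t}{\kappa t+1}\Big)^2. \tag{C.2}$$
Suppose that $\gamma$ and $\gamma'$ are both solutions, and let $z=\sqrt t$. Then $z(\kappa+z^2)\le\kappa z^2+1$, that is,
$$(z-1)\big(z^2-(\kappa-1)z+1\big)\le0.$$
Since $z>1$, this is (4.1). The left side of (4.1) exceeds $2$, so $\kappa>3$. ∎

*Proof of Result (ii).* Let $\omega(d)$ be the logarithm of the right side of (C.2) at $t=e^d$. Then $\omega(0)=0$ and
$$\omega'(d)=1-\frac{2(\kappa^2-1)}{\kappa^2+1+2\kappa\cosh d}.$$
If $\kappa<3$, then $\omega(d)\ge\frac{3-\kappa}{\kappa+1}d$. If $\kappa=3$, then $\omega'(d)=\frac{3(\cosh d-1)}{5+3\cosh d}$, so $\omega(d)\ge c\min\{d^3,d\}$ for an absolute constant $c>0$.

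We may assume $\eta=\varepsilon+1/n\le1$. Take $\gamma$ from Theorem 4.1(i), and let $d=|\ln(\gamma/\gamma^*)|$. By (C.2), $\omega(d)\le\rho(\gamma)=\mathcal O(\sqrt\eta)$. Thus $d=\mathcal O(\eta^{1/2})$ if $\kappa<3$, and $d=\mathcal O(\eta^{1/6})$ if $\kappa=3$. Finally, $h\le1/2$ gives $\|\boldsymbol p(\gamma)-\boldsymbol p(\gamma^*)\|\le d/2$, and the triangle inequality completes the proof. ∎

## Appendix D. Proofs of Results in Section 5

### D.1. Proof of Theorem 5.1

Let $\xi=X_B/X_A$. By (3.2), Equation (3.3) is equivalent to $F(\gamma)=0$, where
$$F(\gamma)=\sum_iw_i^A\,\phi(\gamma/r_i),\qquad\phi(z)=\begin{cases}z^2-\xi z,&0\le z\le1,\\1-\xi/z,&z\ge1.\end{cases}$$
The function $F$ is continuous on $[0,\infty)$, and $F(0)=0$.

*Step 1: The upper bound.* Let $t_1<\dots<t_N$ be the distinct ratios.

- On $(0,t_1)$, $F'$ is strictly increasing.
- On each $(t_j,t_{j+1})$, we have $F'(\gamma)=c_1\gamma-c_2+c_3\gamma^{-2}$ with $c_3>0$, which is strictly convex.
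- On $(t_N,\infty)$, $F'$ is positive.

Hence $F'$ has finitely many zeros. The set $\{F'<0\}$ meets each of the first $N$ intervals in a possibly empty subinterval, and the subinterval of $(0,t_1)$ starts at $0$. So $[0,\infty)$ splits into at most $2N$ intervals on which $F$ is strictly monotone. The first contains no positive zero of $F$, and each of the others contains at most one. This gives the bound $2N-1$.

*Step 2: The construction.* Take equal budgets and integers $L\ge1$, $k\ge0$. Put
$$q=1+1/L,\qquad K=q^{k-1}+q^k+q^{k+1}.$$
The game has $n=k+2L$ battlefields, with the following values $(w^A,w^B)$:

- one battlefield $(q^j,q^{k-1-j})$ for each $j=0,\dots,k-1$;
- $L$ battlefields $(K,1)$;
- $L$ battlefields $(1,K)$.

All values lie in $[1,K]$. Each player's total value is $W=L(q^k+K)$, so $r_i=w_i^A/w_i^B$. Besides $F$, we compute A's loss $\Lambda(\gamma)=\sum_iw_i^A(1-p_i(\gamma))$. A battlefield with ratio $r$ makes the following contributions.

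| | to $F(\gamma)$ | to $\Lambda(\gamma)$ |
|---|---|---|
| $r\ge\gamma$ | $\gamma^2(w^B)^2/w^A-\gamma w^B$ | $\gamma w^B/2$ |
| $r\le\gamma$ | $w^A-(w^A)^2/(\gamma w^B)$ | $w^A-(w^A)^2/(2\gamma w^B)$ |

Assume $q^{-k-1}\le\gamma\le q^{k+1}$. Consider the infinite family of battlefields $(q^j,q^{k-1-j})$, $j\in\mathbb Z$. Those with $j\ge k$ have $r\ge q^{k+1}\ge\gamma$, and
$$\sum_{j\ge k}w_j^B=\frac1{q-1}=L,\qquad\sum_{j\ge k}\frac{(w_j^B)^2}{w_j^A}=\frac{q^{1-k}}{q^3-1}=\frac LK.$$
They therefore contribute exactly as much as the $L$ battlefields $(K,1)$. By symmetry, those with $j<0$ contribute exactly as much as the $L$ battlefields $(1,K)$. So we may compute $F$ and $\Lambda$ on the infinite family.

*Step 3: The solutions.* Since $\xi=1$, the function $\psi(z)=z^{-1/2}\phi(z)$ satisfies $\psi(1/z)=-\psi(z)$. For an integer $l$ with $|l|\le k+1$,
$$F(q^l)=q^{(l+k-1)/2}\sum_{j\in\mathbb Z}\psi\big(q^{\,l+k-1-2j}\big)=0.$$
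Indeed, the series converges absolutely, and its exponents run over all integers of one parity, so its terms cancel in pairs.

This gives $2k+3$ solutions. There are $k+2$ distinct ratios, so by Step 1 there are no others. Taking $L=1$ and $k=n-2$ completes the proof of (i).

*Step 4: Exact equilibria.* Fix $\kappa>3$. Let $L\to\infty$, and let $k$ be the largest integer with $3q^{k+1}\le\kappa$. Then $K\le\kappa$ and
$$k/L\to\ln(\kappa/3),\qquad q^k\to\kappa/3,\qquad K\to\kappa.$$
Hence $2k+3\ge cn$ for some $c>0$ and all large $L$.

We use Proposition 4 of Perchet et al. (2022). It states that the distributions $(1-\pi_i)\delta_0+\pi_i\mathrm{Unif}[0,\ell_i]$ can be coupled to have a constant sum if $\max_i\ell_i$ is at most the sum of their means.

Given a solution $\gamma$, set $\lambda_P=S_P(\gamma)/X_P$ and take the uniform-type distributions for the prices $a_i,b_i$ of Appendix B. Their gaps are zero. By Lemma 3.2(i), their means sum to the budgets and their outcome is $\boldsymbol p(\gamma)$.

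Since $r_i,\gamma\in[1/\kappa,\kappa]$, we have $S_A(\gamma)\ge1/(2\kappa^2)$. All supports therefore lie in $[0,2\kappa^3X_A/n]$, and for $n\ge2\kappa^3$ both players' marginals can be coupled into feasible strategies. A deviation $\boldsymbol z$ of A earns at most
$$\sum_iv_i^A\big[p_i(\gamma)+a_i(z_i-x_i)\big]\le\Pi_A,$$
where $x_i$ is her mean allocation. The same holds for B. So each solution gives an exact Nash equilibrium, and distinct solutions give distinct payoffs.

*Step 5: The payoffs.* For $-1\le J\le k$, the solution $\gamma=q^{2J-k+1}$ has
$$\Lambda(\gamma)=\sum_{j\ge J}\frac{q^{2J-j}}2+\sum_{j<J}\Big(q^j-\frac{q^{3j-2J}}2\Big)=\frac{Lq^J}2\Big(q+2-\frac1{q^2+q+1}\Big).$$
Dividing by $W$ gives $1-\Pi_A=(1+o(1))\,q^J/\kappa$, uniformly in $J$. Exchanging the players replaces $J$ by $k-1-J$, so $1-\Pi_B=(1+o(1))\,q^{k-1-J}/\kappa$.

The product of these two losses tends to $1/(3\kappa)$, and the numbers $q^J$ become dense in $[1,\kappa/3]$. This gives the arc (1.1) and proves (ii). ∎

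### D.2. Proof of Theorem 5.2

The power form is symmetric in the players, so $h$ is even. Put $\chi=-h'/h$ wherever the derivative exists. With the probabilities (C.1) and $\chi_i=\chi(u_i(\gamma))$,
$$\frac{d\ln\Phi}{d\ln\gamma}=1-\frac{\operatorname{Cov}(r,\chi)}{\mathbb Er}. \tag{D.1}$$
In the mirror game, $\Phi(1)=1$, and the value of (D.1) at $\gamma=1$ is
$$1-2\chi(\ln\kappa)\,\frac{\kappa-1}{\kappa+1}. \tag{D.2}$$
If (D.2) is negative, there are further solutions on both sides of $1$, because $\Phi$ tends to $0$ at $0$ and to $\infty$ at $\infty$.

*Case 1: $R\le1$.* On positive allocations, $\zeta^R$ is concave in $x$ and convex in $y$. By Jensen's inequality, point masses are optimal in the game of Lemma 3.1. Hence $H(u)=1/(1+e^{-Ru})$ and $\chi(u)=R\tanh(Ru/2)$.

Apply Lemma C.1 to $f_i=1+s(\chi_i-\min_j\chi_j)$, divide by $s$, and let $s\downarrow0$. This gives
$$\frac{\operatorname{Cov}(r,\chi)}{\mathbb Er}\le\frac{\kappa-1}{\kappa+1}\Big(\max_i\chi_i-\min_i\chi_i\Big)\le2\chi(\ln\kappa)\,\frac{\kappa-1}{\kappa+1}.$$
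The last step holds because the $u_i$ lie in an interval of length $2\ln\kappa$, and $\chi'$ is even and decreasing in $|u|$.

The final expression is the left side of (5.1). It increases strictly from $0$ to $2R$ as $\kappa$ goes from $1$ to $\infty$. While it is below $1$, (D.1) is positive in every game, so the solution is unique. Once it exceeds $1$, (D.2) is negative. This proves (i) and (ii).

*Case 2: $1.26\le R\le2$.* We use the semi-mixed strategies of Wang (2010). Let $t=(R-1)^{1/R}$ and $p_0=(R-1)/R$. The ratio $\zeta^R(z,1)/z$ is largest at $z=t$, so $\zeta^R(z,1)\le p_0z/t$. By allocating $1$, Player B therefore ensures $V(x,1)\le p_0x/t$.

The weighted AM–GM inequality gives $y^R\le(2-R)y+(R-1)y^2$. For $0\le y\le2$, it follows that
$$(2-y)(R-1+y^R)\le(2-R)\,y(2-y)+(R-1)\big(2-y(1-y)^2\big)\le R.$$
Thus $\zeta^R(t,y)\ge p_0(2-y)$ for all $y\ge0$. For $x\le t$, Player A can allocate $t$ with probability $x/t$ and $0$ otherwise, which ensures $V(x,1)\ge p_0x/t$.

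Hence $h(u)$ is proportional to $e^{-|u|}$ for $|u|\ge\ln(1/t)$. Since $R-1\ge0.26>3^{-R}$, we have $1/t<3$. For $\kappa>3$ this gives $\chi(\ln\kappa)=1$, so (D.2) is negative.

*Case 3: $R>2$.* Alcalde and Dahm (2010) prove that the contest with CSF $\zeta^R$, unit costs and prizes $V_1\ge V_2$ has a mixed equilibrium with expected efforts $V_2/2$ and $V_2^2/(2V_1)$. With prizes $1/a\ge1/b$, this equilibrium is a pair with gap zero and $ax=a/(2b)$. Lemma 3.2(i) gives $h(u)=\frac12e^{-|u|}$, so (D.2) is again negative for $\kappa>3$.

In Cases 2 and 3 we obtain $\kappa^*\le3$. Theorem 4.2(i) gives $\kappa^*\ge3$, which proves (iii). ∎
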